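\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{center}
{\large\bfseries Uncorrelated Reflected Brownian Motions Far from Product Form:\\[3pt]
Limits of the Covariance Obstruction in Transform Learning\par}
\vspace{8pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A coordinate-only network represents the stationary log-Laplace transform of a reflected Brownian motion (RBM) as a sum of univariate functions. Wang (2026) bounds the error of such networks from below by the stationary cross-covariances. We show that covariances can miss almost complete dependence. For every $d\ge3$ and $\varepsilon>0$, we construct a positive recurrent $d$-dimensional RBM with nondegenerate noise whose stationary covariance matrix is exactly diagonal, although its stationary law has total variation distance at least $1-\varepsilon$ from every product measure. In these examples the coordinate-only error has explicit positive lower bounds. The independent-marginal approximation gives the exact mean and variance of the total workload, yet can underestimate a tail probability by an arbitrarily large factor. The reflection matrices have nonnegative entries and lie outside the Harrison--Reiman class. We also prove two converse results for positive recurrent RBMs with a finite stationary exponential moment. Pairwise mean independence always implies product form. If the reflection matrix is triangular, zero cross-covariance already implies product form, in every dimension.
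\end{abstract}

\section{Introduction}
Reflected Brownian motions (RBMs) describe the workloads of heavily loaded stochastic networks. Their stationary laws are simplest when the coordinates are independent. This product form occurs exactly when the model parameters satisfy the skew-symmetry condition of \citet{HW87}. Other models generally call for numerical methods, many of them based on the basic adjoint relationship (BAR) \citep{DH92}, and it matters whether such a method has to represent dependence between coordinates.

\citet{DZ26} learn stationary log-Laplace transforms from the BAR with neural networks. \citet{Wang26} develops holomorphic versions in two forms, an economical coordinate-only architecture and an extension with interaction blocks. The extension is motivated by a lower bound: on a polydisc centered at the origin with radii $r_i$, every coordinate-only network has error at least $r_ir_j|\Cov(Z_i,Z_j)|$, whatever its width. This raises the question of whether covariance is the whole obstruction. Skew symmetry and vanishing cross-covariance each impose $d(d-1)/2$ equations on the parameters, and the first set of equations implies the second. Are they equivalent?

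The closest earlier results assume independence. \citet{DMW14} characterize product form geometrically, and \citet{DMW15} study stationary laws that split into two independent blocks. In two dimensions, \citet{FR19} give an integral formula for the transform. Outside special cases, no comparable formula is available in higher dimensions, so one cannot simply write down the covariances and solve for their zeros. We know of no earlier example of an uncorrelated stationary RBM without product form.

We show that the equivalence fails in dimension three, by the largest possible margin in total variation. Let $U$ be uniform on $[0,1]$ and let $M$ be an independent exponential variable with mean $1/\sqrt{12}$. Theorem~\ref{thm:main} constructs RBMs whose stationary coordinates are exactly uncorrelated and converge in law to
\[
(U+M,\;1-U+M,\;M).
\]
In this limit any two coordinates determine the third. Corollary~\ref{cor} draws the consequences for product approximations, coordinate-only networks, and workload tails.

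The construction starts from the boundary spirals of \citet{BEK91}, taken close to the stability threshold studied by \citet{BDH10}. Motion around a spiral makes the coordinates negatively correlated. A fast common fluctuation adds positive correlation. We compute the stationary law in a two-scale limit and then cancel the two effects exactly, before the limit, by a fixed-point argument. The BAR has been used in other multiscale limits of RBMs \citep{GCDG25}, and our averaging step is an instance of the perturbed test function method \citep{Kushner84}.

Theorem~\ref{thm:rigid} limits how far such examples can go. None has a triangular reflection matrix, so covariances do detect every non-product model with the reflection matrices used in Wang's experiments. The proof uses the Brownian Burke theorem \citep{HW90,OY01}. Moreover, zero covariance cannot be strengthened to pairwise mean independence for any reflection matrix.

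Section~\ref{sec:model} fixes the setting. Section~\ref{sec:example} gives the construction, and Section~\ref{sec:rigid} states the converse results. Sections~\ref{sec:disc}--\ref{sec:conc} discuss scope and conclude. The longer proofs are in Appendix~\ref{app}.

\section{Stationary RBMs and the Covariance Obstruction}\label{sec:model}
\subsection{The model}
An RBM in $\RR_+^d$ with data $(\mu,\Sigma,R)$ satisfies
\begin{equation}\label{eq:rbm}
Z(t)=Z(0)+\mu t+B(t)+RY(t).
\end{equation}
Here $B$ is a centered Brownian motion with positive definite covariance matrix $\Sigma$. Each $Y_k$ is continuous and nondecreasing, starts at zero, and increases only when $Z_k=0$. The matrix $R$, with columns $R^{(k)}$, is completely-$\mathcal S$: each principal submatrix maps some positive vector to a positive vector. The process then exists and is unique in law \citep{TW93}.

We call an RBM \emph{stable} if it is positive recurrent and its stationary law $\pi$ has a finite exponential moment. We write $Z$ for a vector with law $\pi$. The RBM is \emph{uncorrelated} if $\Cov(Z_i,Z_j)=0$ for all $i\ne j$. Multiplying the coordinates by positive constants gives another RBM and preserves both properties. We use the following results.
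\begin{enumerate}
\item[(F1)] A fluid path is a solution of \eqref{eq:rbm} with $B=0$. If every fluid path tends to the origin, the RBM is positive recurrent and has a unique stationary law \citep{DW94}. Positive recurrence implies that $R$ is nonsingular and $m=-R^{-1}\mu>0$ \citep[Appendix C]{BDH10}.
\item[(F2)] If the data converge to data satisfying the assumptions above and the initial laws converge weakly, then the RBMs converge in law \citep[Section 4]{W98}.
\item[(F3)] The stationary law has product form if and only if
\[
D_{ij}:=\Sigma_{ij}-\frac{R_{ij}\Sigma_{jj}}{2R_{jj}}-\frac{R_{ji}\Sigma_{ii}}{2R_{ii}}
\]
vanishes for all $i\neq j$ \citep{HW87,DMW14}.
\end{enumerate}

\subsection{The basic adjoint relationship}
For a positive recurrent RBM, the boundary measure $\nu_k=\E_\pi\int_0^1\mathbf 1\{Z(t)\in\cdot\}\,dY_k(t)$ is finite and is carried by $\{z_k=0\}$. Neither $\pi$ nor $\nu_i$, $i\ne k$, charges this face \citep{RW88,DH92}. Write $A:A'=\sum_{ij}A_{ij}A'_{ij}$. For $f\in C_b^2(\RR_+^d)$, the BAR states that
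\begin{equation}\label{eq:bar}
\pi\bigl(\tfrac12\Sigma:\nabla^2f+\mu\cdot\nabla f\bigr)+\sum_k\nu_k\bigl(R^{(k)}\cdot\nabla f\bigr)=0.
\end{equation}
For a stable RBM the $\nu_k$ also have exponential moments \citep[Lemma 1(a)]{DMW15}. Truncation then extends \eqref{eq:bar} to functions whose derivatives of order at most two grow polynomially.

\subsection{From covariances to approximation bounds}
For a stable RBM, $F_0(\theta)=\log\E e^{-\theta\cdot Z}$ is defined on $\RR_+^d$ and holomorphic near the origin. Coordinate-only networks are \emph{additive}, that is, of the form $f(\theta)=\sum_jf_j(\theta_j)$. Suppose that $F_0$ and $f$ are holomorphic near a closed polydisc $\Delta$ with center $\theta^0$ and radii $r_j$. \citet{Wang26} obtains from Cauchy's estimate that
\begin{equation}\label{eq:wang}
\sup_\Delta|F_0-f|\ge r_ir_j|\partial_i\partial_jF_0(\theta^0)|,\qquad i\ne j.
\end{equation}
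For $\theta^0=0$ the derivative equals $\Cov(Z_i,Z_j)$. We call this case the covariance obstruction.

\section{Uncorrelated RBMs without Product Form}\label{sec:example}
\subsection{A family of nearly critical spirals}
We work in dimension three, with indices modulo three and standard basis $e_k$. Fix positive probability vectors $p,\lambda\in\RR^3$, a number $a>0$, and a positive definite matrix $\Gamma$. For $N,K\ge1$, set
\begin{gather}
v_k=\frac{N}{p_k}\,\frac{e_{k-1}}{\lambda_{k-1}}-\Bigl(\frac N{p_k}+1\Bigr)\frac{e_{k+1}}{\lambda_{k+1}},\notag\\
\mu=-K\one,\qquad \Sigma=2Ka\,\one\one\T+2\Gamma,\qquad R^{(k)}=K\one+v_k.\label{eq:data}
\end{gather}
Informally, the common level $\min_kZ_k$ equilibrates at speed $K$. The differences between coordinates rotate at speed $N$, and the radius of the rotation changes at speed one. The radial motion is governed by
\begin{equation}\label{eq:coeff}
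\begin{aligned}
\sigma_k&=(\lambda-e_k)\T\Gamma(\lambda-e_k),&\sigma&=\textstyle\sum_kp_k\sigma_k,\\
c_k&=\lambda_{k-1}(e_{k-1}-e_k)\T\Gamma(e_{k-1}-e_k),\qquad&c&=\textstyle\sum_kp_kc_k.
\end{aligned}
\end{equation}

Let $P$ be a random point of the triangle with vertices $e_1,e_2,e_3$ which, with probability $p_k$, is uniform on the side $\{P_k=0\}$. Convergence \emph{with moments} means weak convergence together with convergence of all mixed moments. Fix a metric $\operatorname{dist}$ for this topology.

\begin{proposition}[Two-scale limit]\label{prop:limit}
Fix $p$ and a compact set $\mathcal K$ of triples $(\lambda,a,\Gamma)$. For each $N$ and all sufficiently large $K$, the RBM \eqref{eq:data} is stable for every triple in $\mathcal K$, and its stationary law is $\operatorname{dist}$-continuous on $\mathcal K$. Moreover,
\[
\lim_{N\to\infty}\limsup_{K\to\infty}\sup_{\mathcal K}\operatorname{dist}\bigl((\lambda_kZ_k)_{k=1}^3,\;GP+aT\lambda\bigr)=0.
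\]
Here $G,P,T$ are independent, $T$ is standard exponential, and $G$ is gamma with shape $1+c/\sigma$ and scale $\sigma$.
\end{proposition}

The proof is in Appendices~\ref{app:fast}--\ref{app:slow}. The useful feature of the limit is that $\Gamma$ adjusts the shape of $G$ without changing $P$ or the direction $\lambda$.

\subsection{Exact cancellation of the covariances}
Let $G$ have mean one and shape $\kappa>2$, and put $s=(\kappa-2)/(3\kappa)$. For $\{i,j,k\}=\{1,2,3\}$ we have $\E P_i=(1-p_i)/2$, $\E P_iP_j=p_k/6$, and $\E G^2=1+1/\kappa$. Since $(1-p_i)(1-p_j)=p_k+p_ip_j$, it follows that
\begin{equation}\label{eq:cov}
\Cov(GP_i+Tn_i,\;GP_j+Tn_j)=n_in_j-\tfrac14(p_ip_j+sp_k),\qquad n\in(0,\infty)^3.
\end{equation}
The map $n\mapsto y=(n_2n_3,n_3n_1,n_1n_2)$ is a homeomorphism of $(0,\infty)^3$. Hence exactly one vector $n^*$, with image $y^*$, makes all three covariances vanish. Put $\lambda^*=n^*/\sum_kn_k^*$.

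\begin{proposition}[Exact cancellation]\label{prop:cancel}
Fix $p$ and $\kappa>2$. Suppose that, at $\lambda=\lambda^*$, the linear functional $\Gamma\mapsto c-(\kappa-1)\sigma$ takes both signs on positive semidefinite matrices. Then there are stable, uncorrelated three-dimensional RBMs, with entrywise positive reflection matrices, whose stationary laws converge with moments to the law of $GP+Tn^*$.
\end{proposition}

\begin{proof}
Adding a small multiple of the identity gives positive definite matrices $\Gamma^+$ and $\Gamma^-$ at which the functional is positive and negative, respectively. Parametrize $n$ by $y$, and set $a=\sum_kn_k$ and $\lambda=n/a$. The two signs persist for $y$ in a closed ball $\mathcal B$ of some radius $\rho>0$ about $y^*$. Thus a unique positive linear combination $\Gamma(y)$ of $\Gamma^\pm$ satisfies $c=(\kappa-1)\sigma$ and $\sigma=1/\kappa$, and it is continuous in $y$.

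For these parameters, let $C_{N,K}(y)\in\RR^3$ list the cross-covariances of $(\lambda_kZ_k)_k$ in the order $23,31,12$. The limit in Proposition~\ref{prop:limit} is $GP+Tn$, whose cross-covariances are $y-y^*$ by \eqref{eq:cov}. Given $0<\delta\le\rho$, choose $N$ and then $K$ so that $C_{N,K}$ is continuous and
\[
\sup_{y\in\mathcal B}|C_{N,K}(y)-(y-y^*)|\le\delta.
\]
We also require that the distance in Proposition~\ref{prop:limit} be at most $\delta$ and that $R$ have positive entries. The map $y\mapsto y-C_{N,K}(y)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There $C_{N,K}(y)=0$ and $|y-y^*|\le\delta$. Now let $\delta\downarrow0$.
\end{proof}

To check the hypothesis, take $p=(\tau,\tau,1-2\tau)$. Then
\begin{equation}\label{eq:n}
n_1^*=n_2^*=\tfrac12\sqrt{\tau^2+s(1-2\tau)},\qquad n_3^*=\frac{\tau(1-2\tau+s)}{4n_1^*}.
\end{equation}
At $\lambda=\lambda^*$, the matrices $e_3e_3\T$ and $(e_1-e_2)(e_1-e_2)\T$ give the following values of $c/\sigma$:
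\begin{equation}\label{eq:ratios}
q_-=\frac{\tau\lambda_3+(1-2\tau)\lambda_1}{2\tau\lambda_3^2+(1-2\tau)(1-\lambda_3)^2},\qquad
q_+=\frac{\tau\lambda_3+(1+2\tau)\lambda_1}{2\tau}.
\end{equation}
It suffices that $q_-<\kappa-1<q_+$.

For example, let $\tau=1/12$ and $\kappa=8/3$. Then $n^*=(\sqrt{11}/24)\one$, and the condition reads $11/14<5/3<5/2$. The joint cumulant of the three coordinates of $GP+Tn^*$ is $22(1+\sqrt{11})/24^3\ne0$. The uncorrelated RBMs that approximate this law are therefore eventually not of product form.

\subsection{Dependence of maximal strength}
Put $b=1/\sqrt{12}$. Let $U$ be uniform on $[0,1]$ and let $M$ be an independent exponential variable with mean $b$.

\begin{theorem}[Uncorrelated RBMs with a singular limit]\label{thm:main}
For every $d\ge3$ there is a sequence of stable, uncorrelated $d$-dimensional RBMs, with entrywise nonnegative reflection matrices and stationary coordinate means at most one, whose stationary laws converge weakly to the law of
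\[
Z^*=(U+M,\;1-U+M,\;M,\;0,\ldots,0).
\]
The first two coordinates converge with moments.
\end{theorem}

\begin{proof}
Fix $\kappa>2$ and let $\tau\downarrow0$. By \eqref{eq:n}, $n_1^*\to\sqrt s/2$ and $\lambda^*\to(\frac12,\frac12,0)$. Hence $q_-\to1/2$ and $q_+\to\infty$, and Proposition~\ref{prop:cancel} applies for all small $\tau$.

Multiply the third coordinate of $GP+Tn^*$ by $b/n_3^*$. On the event $P_3=0$, which has probability $1-2\tau$, the resulting vector has the law of
\[
\bigl(GU+n_1^*T,\;G(1-U)+n_1^*T,\;bT\bigr).
\]
As $\kappa\to\infty$, we have $G\to1$ with moments and $\sqrt s/2\to b$. Letting $\tau\downarrow0$ and then $\kappa\to\infty$ thus gives the first three coordinates of $Z^*$. All moments of the first two coordinates stay bounded, because $0\le P_i\le1$. Their means tend to $1/2+b<1$. The mean of the third coordinate is $b(1+\tau/n_3^*)$, which tends as $\tau\downarrow0$ to $b(1+2\sqrt s/(1+s))\le2b<1$.

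A diagonal choice among the RBMs of Proposition~\ref{prop:cancel}, rescaled in the same way, proves the case $d=3$. For $d>3$, append independent one-dimensional RBMs whose stationary means tend to zero.
\end{proof}

Write $S=\sum_jZ_j$, and let $S_{\rm ind}$ be a sum of independent variables with the marginal laws of $Z$. For an uncorrelated RBM, $S$ and $S_{\rm ind}$ have the same mean and variance.

\begin{corollary}[What covariances can miss]\label{cor}
For every $d\ge3$, $\varepsilon>0$, and $L<\infty$, there is a stable, uncorrelated $d$-dimensional RBM with coordinate means at most one and the following properties.
\begin{enumerate}
\item[(i)] \textbf{Product approximations.} Every product probability measure $Q$ satisfies $\sup_A|\pi(A)-Q(A)|\ge1-\varepsilon$.
\item[(ii)] \textbf{Coordinate-only networks.} Every additive function $f$ satisfies
\[
\sup_{[0,r]^d}|F_0-f|\ge\frac14\log\frac{(1+br)^2}{1+2br}-\varepsilon,\qquad 0<r\le L.
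\]
If $F_0$ and $f$ are holomorphic near a closed polydisc $\Delta$ with center $0$ and radii $r_j$, then also $\sup_\Delta|F_0-f|\ge r_1^2r_2/42$.
\item[(iii)] \textbf{Workload tails.} For some threshold $t$, $\Pp(S>t)>L\,\Pp(S_{\rm ind}>t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\pi_j$ be the laws in Theorem~\ref{thm:main}. We show that each property holds for all large $j$.

(i) By projection we may assume $d=3$. If the claim fails along a subsequence, there are product measures $Q_j$ for which $\pi_j\wedge Q_j$ has mass at least $\varepsilon$. Take weak limits on the compact cube $[-\infty,\infty]^3$. This gives a product measure $Q$ and a nonzero measure dominated by both $Q$ and the law of $Z^*$. Consider the set of $z\in\RR^3$ such that $z_1+z_2-2z_3=1$ and $z_1$ is not an atom of the first marginal of $Q$. It contains $Z^*$ almost surely, but it is $Q$-null by Fubini's theorem. This is a contradiction.

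(ii) The combination $f(re_1+re_3)-f(re_1)-f(re_3)+f(0)$ vanishes for additive $f$. For the log transform of $Z^*$ it equals $\log[(1+br)^2/(1+2br)]$. Weak convergence implies uniform convergence of log transforms on $[0,L]^d$, which gives the first bound. Next, $-\partial_1^2\partial_2F_0(0)$ is the joint cumulant of $Z_1,Z_1,Z_2$. It tends to $2b^3$, since $U$ has zero third cumulant. Cauchy's estimate gives $\sup_\Delta|F_0-f|\ge\frac12r_1^2r_2|\partial_1^2\partial_2F_0(0)|$, and $b^3>1/42$.

(iii) The sum $S$ converges in law to $1+3M$, whose tail is $e^{-(t-1)/(3b)}$ for $t\ge1$. The limit of $S_{\rm ind}$ is an independent sum of two uniform variables and three copies of $M$, so its tail is $O(t^2e^{-t/b})$. Both limits have continuous distributions. Choose $t$ large, and then $j$ large.
\end{proof}

\section{Conditions That Do Force Product Form}\label{sec:rigid}
The next result shows that the examples need a nontriangular reflection matrix, and that their dependence must be visible in some pair of coordinates.

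\begin{theorem}[Detection of product form]\label{thm:rigid}
Consider a stable RBM in any dimension.
\begin{enumerate}
\item[(i)] \textbf{Arbitrary reflection.} If $\E[Z_j\mid Z_k]=\E Z_j$ for all $j\ne k$, then $\pi$ has product form. If $\pi$ does not have product form, there are $j\ne k$ with $\partial_j\partial_kF_0(xe_k)\ne0$ for all sufficiently small $x>0$.
\item[(ii)] \textbf{Triangular reflection.} Let $R$ be lower triangular and suppose that $\pi$ does not have product form. Among the pairs $k<l$ with $D_{kl}\ne0$, choose $l$ minimal and then $k$ minimal. Then
\[
D_{kl}\,\Cov(Z_k,Z_l)>0.
\]
In particular, a stable RBM with triangular $R$ is uncorrelated if and only if it has product form.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. Part (i) adapts the boundary limit used under block independence by \citet[Lemma 2]{DMW15}. Their Theorem~2 relates independence of feedforward blocks to the corresponding entries of $D$. Part (ii) shows that, for triangular $R$, a single covariance already detects the first nonzero entry, including its sign.

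\section{Discussion}\label{sec:disc}
\textbf{The reach of the covariance obstruction.} For $d\ge3$, Corollary~\ref{cor} rules out any general upper bound on the coordinate-only error that vanishes with the cross-covariances. Even exact knowledge of those covariances cannot justify omitting interaction blocks. For triangular $R$, Theorem~\ref{thm:rigid}(ii) does justify this test. For general $R$, Theorem~\ref{thm:rigid}(i) repairs it: every stable non-product RBM is detected by \eqref{eq:wang} after an arbitrarily small shift of the center along one coordinate axis.

\textbf{Rare events.} The third coordinate of $Z^*$ is positively correlated with the first two. Along the sequence in Theorem~\ref{thm:main}, these covariances are cancelled by rare large values of $Z_3$. This effect is needed only for the singular limit. The example with $\tau=1/12$ and $\kappa=8/3$ converges with all moments to a law that is itself uncorrelated and dependent.

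\textbf{Scope and open questions.} The limiting laws are explicit, but the exact RBM data come from a fixed-point theorem, and we do not estimate how large $N$ and $K$ must be. The examples have positive off-diagonal reflection entries. They therefore lie outside the Harrison--Reiman class, where these entries are nonpositive. We do not settle whether zero cross-covariance implies product form for Harrison--Reiman networks with feedback, or for nontriangular $R$ in dimension two.

\section{Conclusion}\label{sec:conc}
Vanishing cross-covariances characterize product form for stable RBMs with triangular reflection. For general reflection in dimension at least three, they are compatible with a stationary law that is almost singular to every product measure. The covariance lower bound for coordinate-only transform networks thus has a qualitative converse in the first setting and none in the second.

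\appendix
\numberwithin{equation}{section}
\section{Proofs of the Limit and Detection Results}\label{app}
\subsection{Stability and the fast common fluctuation}\label{app:fast}
Identify the plane $\mathcal P=\RR^3/\RR\one$ with $\partial\RR_+^3$ through $z\mapsto z-(\min_kz_k)\one$. Functions on $\mathcal P$ are regarded as functions on $\RR^3$ that are constant in the direction $\one$. The plane consists of three cones $C_k=\{z_k=\min_jz_j\}$, separated by the \emph{walls} $C_{k-1}\cap C_k$. On $C_k$ we use the nonnegative coordinates
\[
u=\lambda_{k-1}(z_{k-1}-z_k),\qquad w=\lambda_{k+1}(z_{k+1}-z_k).
\]
The convex function $W=\lambda\cdot z-\min_kz_k$ equals $u+w$ on each cone. It is closely related to the martingale used in \citet[Section 5]{BDH10}. On $C_k$ we have
\[
v_k\cdot\nabla=\frac N{p_k}\partial_u-\Bigl(\frac N{p_k}+1\Bigr)\partial_w,\qquad \nabla W=\lambda-e_k,\qquad v_k\cdot\nabla W=-1.
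\]
Define $\mathcal Lg=\Gamma:\nabla^2g+v_k\cdot\nabla g$ in the interior of $C_k$. With $\partial=\one\cdot\nabla$, the BAR for \eqref{eq:data} reads
\begin{equation}\label{eq:bar3}
\pi\bigl(K(a\partial^2-\partial)f+\Gamma:\nabla^2f\bigr)+\sum_k\nu_k(K\partial f+v_k\cdot\nabla f)=0.
\end{equation}

\begin{lemma}\label{lem:fast}
Fix $N$. For all sufficiently large $K$ and all triples in $\mathcal K$, the RBM \eqref{eq:data} is stable, and each moment of $\pi$ is bounded uniformly in $K$ and the triple. Suppose that $K\to\infty$ and the triples converge. Then every weak limit point of $\pi$ is the law of $X+aT\one$, where $T$ is standard exponential and independent of $X\in\partial\RR_+^3$. The law of $X$ has finite moments, does not charge the walls, and satisfies
\begin{equation}\label{eq:weak}
\E\,\mathcal Lg(X)=0
\end{equation}
for every smooth $g$ on $\mathcal P$ whose derivatives of order at most two grow polynomially.
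\end{lemma}

\begin{proof}
Constants may depend on $N$, $p$, and $\mathcal K$, but not on $K$. Write $\nu=\sum_k\nu_k$ and $\bar z=(z_1+z_2+z_3)/3$. Take $K$ at least twice the modulus of every entry of the $v_k$. The entries of $R$ then lie in $[K/2,3K/2]$, so $R$ is completely-$\mathcal S$.

\emph{Step 1: a Lyapunov function.} Choose a smooth $h$ on $[0,1]$ with $h(y)=y$ near $0$, $h=0$ near $1$, $0\le h\le\delta$, and $h'\ge-2\delta$. On $C_k$ put
\[
V=W-Wh(u/W)/\lambda_{k-1}.
\]
On both sides of the wall $C_{k-1}\cap C_k$, and close to it, $V=\lambda\cdot z-z_{k-1}$. Thus $V$ is smooth on $\mathcal P\setminus\{0\}$ and homogeneous of degree one. With $y=u/W$,
\[
v_k\cdot\nabla V=-1+\frac{h(y)-(y+N/p_k)h'(y)}{\lambda_{k-1}}\le-1+\frac{\delta(3+2N/p_k)}{\lambda_{k-1}}.
\]
Fix $\delta$ so that $V\ge W/2$ and $v_k\cdot\nabla V\le-1/2$ on $C_k\setminus\{0\}$.

The function $V+\bar z/(6K)$ has derivative $-1/6$ in the direction $\mu$. At every nonzero point of face $k$, it is smooth and has derivative at most $-1/4$ in the direction $R^{(k)}$. Near a nonzero point of the diagonal, a fluid path simply moves with velocity $\mu$. The function therefore decreases at rate at least $1/6$ along any fluid path away from the origin, and (F1) gives positive recurrence.

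\emph{Step 2: moments.} Let $\chi\ge0$ be smooth and nondecreasing, constant near $0$, with $\chi(y)=y$ for $y\ge1$. Put $f=\ell\chi(V/\ell)+\bar z/(6K)$. Its gradient is bounded and its Hessian is $O(1/\ell)$. For a sufficiently large fixed $\ell$,
\[
K(a\partial^2-\partial)f+\Gamma:\nabla^2f\le-\tfrac1{12},\qquad Ka(\partial f)^2+\nabla f\T\Gamma\nabla f\le C.
\]
On face $k$, $R^{(k)}\cdot\nabla f\le-1/4$ where $V\ge\ell$. On the rest of that face, $f$ and $R^{(k)}\cdot\nabla f$ are bounded.

Let $\zeta$ be a smooth nonincreasing cutoff, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define $\Phi_n'(y)=e^{\alpha y}\zeta(y/n)$, so that $\Phi_n''\le\alpha\Phi_n'$. The function $\Phi_n(f)$ is constant outside a compact subset of the orthant, so it may be used in \eqref{eq:bar3}. For a small fixed $\alpha>0$ this gives
\[
\tfrac1{24}\pi(\Phi_n'(f))+\tfrac14\nu(\Phi_n'(f))\le C\nu(1).
\]
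Letting $n\to\infty$ yields $\pi(e^{\alpha f})+\nu(e^{\alpha f})\le C\nu(1)$. In particular, the RBM is stable.

Testing \eqref{eq:bar3} with $\bar z$ gives $\nu(1)\le2$. On the boundary of the orthant $|z|\le CV$, so the moments of $\nu$ are uniformly bounded. Testing with $\bar z^{j+1}$ gives
\[
\pi(\bar z^j)\le Cj\,\pi(\bar z^{j-1})+\tfrac32\nu(\bar z^j).
\]
By induction, the moments of $\pi$ are uniformly bounded too.

\emph{Step 3: the limit.} Pass to a subsequence along which $\pi$ and the $\nu_k$ converge weakly, and use the same symbols for the limits. For $\varphi\in C_c^\infty(\RR^3)$, put
\[
H(z)=\E\varphi(z+aT\one),\qquad f(z)=-\int_0^\infty H(z+r\one)\,dr.
\]
Then $f$ has compact support in the orthant, $\partial f=H$, and $H-a\partial H=\varphi$. Dividing \eqref{eq:bar3} by $K$ and passing to the limit gives $\pi(\varphi)=\nu(H)$. Thus $\nu$ is a probability measure, and $\pi$ is the law of $X+aT\one$ with $X\sim\nu$ independent of $T$.

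For a function $g$ on $\mathcal P$, the terms of \eqref{eq:bar3} that contain $K$ vanish. The moment bounds give
\begin{equation}\label{eq:pre}
\nu(\Gamma:\nabla^2g)+\sum_k\nu_k(v_k\cdot\nabla g)=0.
\end{equation}
Take $g=\Phi(z_i-z_j)$, where $i\neq j$, $0\le\Phi''\le\Phi''(0)=1$, and $|\Phi'|\le\epsilon$. Then \eqref{eq:pre} gives $\nu(z_i=z_j)\le C\epsilon$. So $\nu$ does not charge the walls, and $\nu_k$ is its restriction to $C_k$. Equation \eqref{eq:pre} is now \eqref{eq:weak}.
\end{proof}

\subsection{Averaging around the spiral}\label{app:slow}
\begin{lemma}\label{lem:slow}
Let $N\to\infty$ and let the triples converge in $\mathcal K$. For each $N$, let $X$ have the properties in Lemma~\ref{lem:fast}. Then $(\lambda_kX_k)_k$ converges with moments to $GP$, where $G$ is gamma with shape $1+c/\sigma$ and scale $\sigma$, independent of $P$.
\end{lemma}

\begin{proof}
Constants are now independent of $N$. Let $J$ be the index of the cone that contains $X$, and evaluate $u,w,W$ at $X$. By mollification, \eqref{eq:weak} extends to $C^1$ functions that are smooth on each closed cone and have polynomially growing derivatives. Indeed, the mollified Hessians are dominated by a polynomial and converge away from the walls, which have probability zero.

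\emph{Step 1: a corrected test function.} Let $\Phi$ be smooth on $[0,\infty)$, with polynomially growing derivatives and $\Phi'(0)=\Phi''(0)=0$. On $C_k$ define
\[
g=\Phi(W)-\psi_k,\qquad \psi_k=\frac{p_kc_k}{N}\bigl(1-e^{-\omega_ku}\bigr)\Phi'(w),\qquad \omega_k=\frac{N}{p_k\lambda_{k-1}c_k}.
\]
At $w=0$, both $\psi_k$ and its gradient vanish. At $u=0$, we have $\psi_k=0$ and $\nabla\psi_k=\Phi'(W)(e_{k-1}-e_k)$. There $\nabla g=\Phi'(W)(\lambda-e_{k-1})$, which is also the gradient from the side of $C_{k-1}$. Hence $g$ is $C^1$.

Write $\Gamma_{uw}=\nabla u\T\Gamma\nabla w$, and define $\Gamma_{uu}$ and $\Gamma_{ww}$ likewise. Since $\Gamma_{uu}=\lambda_{k-1}c_k$, the operator $\Gamma_{uu}\partial_u^2+(N/p_k)\partial_u$ annihilates $1-e^{-\omega_ku}$. Therefore
\[
\mathcal L\psi_k=\frac{p_kc_k}N\Bigl\{\bigl(1-e^{-\omega_ku}\bigr)\Bigl[\Gamma_{ww}\Phi'''(w)-\Bigl(\frac N{p_k}+1\Bigr)\Phi''(w)\Bigr]+2\Gamma_{uw}\omega_ke^{-\omega_ku}\Phi''(w)\Bigr\}.
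\]
Also $\mathcal L\Phi(W)=\sigma_k\Phi''(W)-\Phi'(W)$ on $C_k$. Equation \eqref{eq:weak} thus gives
\begin{multline}\label{eq:radial}
\bigl|\E[\sigma_J\Phi''(W)-\Phi'(W)+c_J\Phi''(w)]\bigr|\\
\le C\,\E\bigl[e^{-\omega_Ju}|\Phi''(w)|\bigr]+\frac CN\,\E\bigl[|\Phi''(w)|+|\Phi'''(w)|\bigr].
\end{multline}

\emph{Step 2: no mass escapes to infinity or to the origin.} Take $\Phi(y)=y^{j+1}$ with $j\ge2$. Since $w\le W$, \eqref{eq:radial} gives $\E W^j\le C_j(\E W^{j-1}+\E W^{j-2})$. H\"older's inequality then bounds $\E W^j$ uniformly in $N$.

Next choose a smooth $\Phi$ with $\Phi'(0)=0$ and $\mathbf 1_{[0,\epsilon]}\le\Phi''\le\mathbf 1_{[0,2\epsilon]}$. The function $\Phi(W)$ is convex and Lipschitz, so its mollifications have positive semidefinite Hessians and bounded gradients. Apply \eqref{eq:weak} to them. Fatou's lemma gives
\[
\min_k\sigma_k\;\Pp(W\le\epsilon)\le\E[\sigma_J\Phi''(W)]\le\E\Phi'(W)\le2\epsilon.
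\]

Pass to a subsequence along which the law of $X$, restricted to $C_k$, converges weakly to a measure $\varrho_k$ for each $k$. Then $\varrho=\sum_k\varrho_k$ is a probability measure with no atom at the origin. It remains to identify $\varrho$.

\emph{Step 3: the angular law.} Let $\bar v_k=\lim v_k/N$, so that $\bar v_k\cdot\nabla=(\partial_u-\partial_w)/p_k$. Dividing \eqref{eq:weak} by $N$ gives
\begin{equation}\label{eq:flow}
\sum_k\varrho_k(\bar v_k\cdot\nabla g)=0,\qquad g\in C_c^\infty(\mathcal P).
\end{equation}
For $\xi=z_{k-1}-z_k$, both $\bar v_{k-1}\cdot\nabla\xi$ and $\bar v_k\cdot\nabla\xi$ are positive. Take $g=\epsilon\arctan(\xi/\epsilon)\chi$, with $\chi\ge0$ smooth and compactly supported in the interior of $C_{k-1}\cup C_k$. Letting $\epsilon\downarrow0$ shows that $\varrho$ does not charge the wall between these cones. Consequently $(J,u,w)$ converges in law. Moreover, \eqref{eq:flow} extends by mollification to compactly supported Lipschitz functions that are smooth away from the walls.

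Define the phase $\vartheta=p_1+\cdots+p_{k-1}+p_ku/W$ on $C_k$, for $k=1,2,3$. As a map from $\mathcal P\setminus\{0\}$ to $\RR/\mathbb Z$, it is locally Lipschitz. We have $\bar v_k\cdot\nabla\vartheta=1/W$ and $\bar v_k\cdot\nabla W=0$. Use $g=W\varphi(W)H(\vartheta)$ in \eqref{eq:flow}, with $\varphi\in C_c^\infty(0,\infty)$ and $H$ smooth and periodic. This gives $\varrho(\varphi(W)H'(\vartheta))=0$. Under $\varrho$, the phase is therefore uniform and independent of $W$. Equivalently, $(\lambda_kX_k)_k=WP$ with $P$ independent of $W$.

\emph{Step 4: the radial law.} Use \eqref{eq:radial} with $\Phi'=\varphi\in C_c^\infty(0,\infty)$. Its right side tends to zero, because $\omega_k\to\infty$ and $u>0$ almost surely under $\varrho$. Under $\varrho$, the index $J$ has law $p$ and is independent of $W$. Given $(J,W)$, the variable $w$ is uniform on $[0,W]$, so $\varphi'(w)$ has conditional mean $\varphi(W)/W$. Hence
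\[
\varrho\bigl(\sigma\varphi'(W)+(c/W-1)\varphi(W)\bigr)=0.
\]
The law of $W$ thus solves $\sigma q'=(c/y-1)q$ on $(0,\infty)$ in the sense of distributions. It has density proportional to $y^{c/\sigma}e^{-y/\sigma}$. This identifies every subsequential limit, and Step~2 gives convergence of moments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Stability is part of Lemma~\ref{lem:fast}. Fix $N$ and $K$, and let the triples converge. The stationary laws are tight. By (F2), each limit point is stationary for the limiting data. Uniqueness and the moment bounds give continuity.

Suppose that the limit statement fails. Then there are $\epsilon>0$ and $N_j\to\infty$ such that, for each $j$, the distance exceeds $\epsilon$ along some sequence of triples with $K\to\infty$. For each $j$, take a subsequence along which the triples and the stationary laws converge. The law of $GP+aT\lambda$ is continuous in the triple. Lemma~\ref{lem:fast} therefore gives a triple and a vector $X$ for which $(\lambda_kX_k)_k+aT\lambda$ is at distance at least $\epsilon$ from $GP+aT\lambda$. Along a subsequence in $j$ these triples converge, contradicting Lemma~\ref{lem:slow}.
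\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
\begin{lemma}\label{lem:palm}
For a stable RBM, put $A_{kj}=\nu_k(\E Z_j-z_j)$. Then $\Sigma=RA+(RA)\T$. If $j\ne k$ and $\E[Z_j\mid Z_k]=\E Z_j$, then $A_{kj}=0$.
\end{lemma}

\begin{proof}
The first identity is \eqref{eq:bar} for the functions $(z_i-\E Z_i)(z_j-\E Z_j)$. For the second claim, take $f=(z_j-\E Z_j)e^{-xz_k}$ with $x>0$. By hypothesis $\pi(f)=0$, so \eqref{eq:bar} becomes
\[
(\mu_j-x\Sigma_{jk})\,\pi(e^{-xz_k})+\sum_i\nu_i\bigl(R_{ji}e^{-xz_k}-xR_{ki}f\bigr)=0.
\]
Divide by $x$ and let $x\to\infty$. Only $\nu_k$ charges $\{z_k=0\}$, and so $R_{kk}A_{kj}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(i)]
Under pairwise mean independence, $A$ is diagonal. The diagonal entries of $\Sigma=RA+(RA)\T$ give $A_{kk}=\Sigma_{kk}/(2R_{kk})$, and the other entries give $D_{ij}=0$. Product form follows from (F3).

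Suppose that $\partial_j\partial_kF_0(xe_k)$ vanishes along a sequence $x\downarrow0$. By analyticity it vanishes for all $x\ge0$, so $\partial_jF_0(xe_k)=-\E Z_j$. This says that $\E[(Z_j-\E Z_j)e^{-xZ_k}]=0$ for all $x\ge0$. Uniqueness of Laplace transforms gives $\E[Z_j\mid Z_k]=\E Z_j$. Without product form, this must fail for some $j\ne k$.
\end{proof}

For part (ii) we use the following form of the Brownian Burke theorem \citep{HW90,OY01}, which expresses the reversibility of one-dimensional RBM. Let $\beta$ be a centered Brownian motion with variance rate $2$, let $\eta>0$, and put
\[
Q(t)=\sup_{r\ge t}\{\beta(r)-\beta(t)-\eta(r-t)\},\qquad I(t)=Q(0)-Q(t)-\beta(t),\qquad t\ge0.
\]
Then $\beta+2I$ is a centered Brownian motion with variance rate $2$, independent of the exponential variable $Q(0)$.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(ii)]
Rescale the coordinates and regulators so that $\Sigma_{jj}=2$ and $R_{jj}=1$. This preserves the signs of $D_{ij}$ and of the covariances, and now $D_{ij}=\Sigma_{ij}-R_{ji}$ for $i<j$.

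Take a two-sided stationary version of the RBM and write $Z_j=Z_j(0)$. For $t\ge0$, let $\beta(t)$ be the increment of $B$ over $[-t,0]$, and put $I(t)=Y(0)-Y(-t)-mt$. Since $\mu+Rm=0$,
\begin{equation}\label{eq:back}
Z(0)-Z(-t)=\beta(t)+RI(t).
\end{equation}
In particular $I(t)/t\to0$ in probability. As $m>0$, every coordinate has almost surely visited zero before time $0$. It follows that
\begin{equation}\label{eq:sup}
Z_j=\sup_{t\ge0}\Bigl\{\beta_j(t)+\sum_{i<j}R_{ji}I_i(t)-m_jt\Bigr\}.
\end{equation}
Indeed, the expression in braces equals $Z_j-Z_j(-t)-[Y_j(0)-Y_j(-t)]$. This is at most $Z_j$, with equality at the last visit to zero. The analogous formula holds at every earlier time.

\emph{Step 1: reversing the first $l-1$ coordinates.} Let $\Sigma_{\cdot i}$ be the $i$th column of $\Sigma$, and put $\beta^{(j)}=\beta+\sum_{i<j}\Sigma_{\cdot i}I_i$. We claim, for $j\le l$, that $\beta^{(j)}$ is a centered Brownian motion with covariance $\Sigma$ and that $\beta^{(j)},Z_1,\ldots,Z_{j-1}$ are independent. This is clear for $j=1$.

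Assume the claim for some $j<l$. By minimality of $l$, $R_{ji}=\Sigma_{ji}$ for $i<j$. Equations \eqref{eq:back} and \eqref{eq:sup} then show that $Z_j(-t)$ and $I_j(t)$ are the processes $Q$ and $I$ built from $\beta_j^{(j)}$ with $\eta=m_j$. Decompose $\beta^{(j)}=\frac12\Sigma_{\cdot j}\beta_j^{(j)}+\beta^\perp$, where $\beta^\perp$ is independent of $\beta_j^{(j)}$. Then
\[
\beta^{(j+1)}=\tfrac12\Sigma_{\cdot j}\bigl(\beta_j^{(j)}+2I_j\bigr)+\beta^\perp,
\]
and the Burke theorem gives the claim for $j+1$.

\emph{Step 2: monotonicity.} For $j<l$, rewrite \eqref{eq:back} as
\[
Z_j(-t)=Z_j-H_j(t)+[I_j(t)+m_jt],\qquad H_j(t)=\beta_j^{(l)}(t)+m_jt-\sum_{j<i<l}\Sigma_{ji}I_i(t).
\]
The bracketed term is nondecreasing and increases only when $Z_j(-t)=0$. Skorokhod's lemma gives
\[
I_j(t)+m_jt=\Bigl(\max_{0\le r\le t}H_j(r)-Z_j\Bigr)^+.
\]
By downward induction, $I_j$ is a function of $\beta^{(l)},Z_j,\ldots,Z_{l-1}$ and is nonincreasing in $Z_j$. By \eqref{eq:sup} and minimality of $k$,
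\[
Z_l=\sup_{t\ge0}\Bigl\{\beta_l^{(l)}(t)-m_lt-\sum_{k\le j<l}D_{jl}I_j(t)\Bigr\}=:\Psi(Z_k,\Xi).
\]
Here $\Xi=(\beta^{(l)},Z_{k+1},\ldots,Z_{l-1})$ is independent of $(Z_1,\ldots,Z_k)$. Only the term $j=k$ involves $Z_k$, so $D_{kl}\Psi$ is nondecreasing in its first argument. Let $Z_k'$ be a copy of $Z_k$ independent of everything else. Then
\[
2D_{kl}\Cov(Z_k,Z_l)=\E\bigl[(Z_k-Z_k')\,D_{kl}\bigl(\Psi(Z_k,\Xi)-\Psi(Z_k',\Xi)\bigr)\bigr]\ge0.
\]

\emph{Step 3: strictness.} If equality holds, then $Z_l=\Psi(Z_k',\Xi)$ almost surely, so $Z_l$ is independent of $(Z_1,\ldots,Z_k)$. Together with Step~1, Lemma~\ref{lem:palm} gives $A_{il}=0$ for $i\le k$, and $A_{ik}=0$ for $i\le l$ with $i\ne k$. Since $R$ is lower triangular, the $(k,k)$ entry of $\Sigma=RA+(RA)\T$ gives $A_{kk}=1$. The $(k,l)$ entry then gives $\Sigma_{kl}=R_{lk}$, contradicting $D_{kl}\ne0$.

The final assertion follows from (F3). The upper triangular case reduces to the lower triangular one by reversing the order of the coordinates.
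\end{proof}

\end{document}
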